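# AN ELEMENTARY PROOF OF THE PRECISION COMPLEXITY OF DITHERED ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storing the variables of Adam with few bits saves memory but introduces an error at every write. A recent theorem shows that, for dithered Adam on the scalar quadratic, reaching $\mathbb E x_T^2\le\varepsilon$ costs $\Theta(T+\log^2(1/\varepsilon))$ cumulative bits once $T$ exceeds a threshold of order $\log(1/\varepsilon)$. The lower bound covers every causal choice of write widths. Its known proof relies on the Hardy–Littlewood maximal theorem and the maximal theorem along the parabola. We prove the whole theorem, under the same hypotheses, without quoting either result. A change of variables and the Cauchy–Schwarz inequality control all four adaptive writes. We also show that the steps of Adam on this objective are uniformly bounded for all optimizer parameters, so the terminal state can be confined to a box that does not grow with $T$. The upper bound follows from one completed square and one induction.

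## 1 INTRODUCTION

Adam keeps two running averages for each parameter (Kingma & Ba, 2015), and low-bit formats are a common way to shrink them (Dettmers et al., 2022; Li et al., 2023). Since the optimizer gradually forgets old errors, late writes should need more bits than early ones.

Anonymous (2026) made this precise for $f(x)=x^2/2$ with uniform dither in the gradient, both moments, and the parameter. Their main theorem identifies the least expected sum of write widths as $\Theta(T+\log^2(1/\varepsilon))$. A predetermined schedule achieves this order, and reacting to observed errors cannot improve it.

The difficulty lies in the lower bound. A policy can choose different error radii in different states and so try to push probability toward the target. Moreover, the gradient error moves the two moments along a parabola. The original proof, the only one we know, handles these effects by duality with two maximal theorems. It combines them with a polynomial bound on the growth of the state.

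**Central question.** Does the theorem have a short proof that uses only calculus and basic probability?

We give such a proof. It has three ingredients.

1. **One direct estimate for all four writes.** On the event that its error is positive, an adaptive write multiplies the $L^2$ norm of the state density by at most 16 (Lemma 5). To prove this, we expand the square of the norm and change variables. This calculation replaces the maximal operators, the duality argument, and both quoted theorems.
2. **A terminal box of fixed size.** If $|x_T|\le1$, then both moments are bounded by a constant independent of $T$ (Lemma 4). This replaces the polynomial growth estimate and the separate treatment of short and long horizons. It also gives a slightly stronger lower bound, valid at every horizon (Proposition 6).
3. **One induction for the schedule.** A completed square gives contraction under the original step-size condition. A single induction then gives boundedness and terminal accuracy together, with second-moment width one (Proposition 3).

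### 1.1 Related work

**Precision allocation.** The model and Theorem 1 are due to Anonymous (2026), and we keep several of their ideas. In the upper bound, these are the terminal ramp and the norm $N$. In the lower bound, they are the plan of tracking an $L^2$ density on an event with prescribed error signs, the coordinates that expose the parabola, and the use of $v_t$ to bound past gradients. We assume none of their lemmas. Wang & Mahoney (2026) study a related allocation problem for SGD with stochastic rounding, with schedules fixed before training.

**Averages at adaptive scales.** A controller who chooses step variances can concentrate a martingale (Gurel-Gurevich et al., 2013), so adaptivity cannot be ignored. Lemma 5 is a dual form of the $L^2$ inequalities of Hardy & Littlewood (1930) and Nagel et al. (1976), and the inequality itself is not new. Bounding a squared norm in terms of the norm is the $TT^*$ method of Kolmogorov, Seliverstov, and Plessner. See Barrionuevo (1993) for an abstract version and Nagel et al. (1979) for $TT^*$ arguments along curves. Comparing a polynomial curve with its lower-degree truncation is also standard (Duoandikoetxea & Rubio de Francia, 1986).

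The usual proof for the parabola uses a square function and Fourier estimates. Pierce & Yung (2015, Section 2) explain why a natural $TT^*$ attempt fails for the paraboloid: it leaves a vertical remainder that involves both scales. Our substitution leaves a remainder along the tangent line, with a range set by the finer scale alone. We know of no reference for this substitution, though it may be familiar to specialists.

**Bounds on Adam steps.** The familiar bound on $|m_t|/\sqrt{v_t}$ requires $\beta_1^2<\beta_2$, a condition also used in a priori estimates such as those of Dereich et al. (2025). Theorem 1 assumes no such relation. We avoid it by using the fact that consecutive gradients differ by one step of the algorithm, up to bounded errors.

## 2 DITHERED ADAM AND THE COMPLEXITY THEOREM

This section recalls the setting and the main theorem of Anonymous (2026).

### 2.1 Write model and causal policies

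Logarithms have base two, $[u]_+=\max\{u,0\}$, and $L=\log(1/\varepsilon)$. Fix $\eta,\sigma>0$, $\beta_1,\beta_2\in(0,1)$, error scales $r_g,r_m,r_v,r_x>0$, and an initial state with $x_0\ne0$ and $m_0=v_0=0$. Put $\gamma_i=1-\beta_i$ and $r=\max\{r_g,r_m,r_v,r_x\}$. Constants may depend on these data, but never on $\varepsilon$, the horizon, or the policy.

**The recursion.** For $t\ge1$,

$$
\begin{aligned}
g_t&=x_{t-1}+\xi_t^g, & m_t&=\beta_1m_{t-1}+\gamma_1g_t+\xi_t^m,\\
v_t&=[\beta_2v_{t-1}+\gamma_2g_t^2+\xi_t^v]_+, & x_t&=x_{t-1}-s_t\widehat m_t+\xi_t^x,
\end{aligned}
\tag{1}
$$

where

$$
\widehat m_t=\frac{m_t}{1-\beta_1^t},\qquad \widehat v_t=\frac{v_t}{1-\beta_2^t},\qquad s_t=\frac{\eta}{\sigma+\sqrt{\widehat v_t}}.
$$

We write $Z_t=(x_t,m_t,v_t)$ and set $\widehat m_0=0$.

**The errors.** The writes of an iteration occur in the order $g,m,v,x$. Before write $\ell$ of iteration $t$, the policy picks an almost surely finite integer width $b_t^\ell\ge1$. The $\sigma$-fields $\mathcal F_{t,\ell}$ increase in the order of the writes. Each contains the current width, all earlier widths and errors, and any private randomness of the policy. The error satisfies

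$$
\xi_t^\ell=r_\ell2^{-b_t^\ell}U_t^\ell,\qquad U_t^\ell\mid\mathcal F_{t,\ell}\sim\mathrm{Unif}[-1,1].
\tag{2}
$$

In particular, each error has magnitude at most $r$ and is positive with conditional probability $1/2$. Pathwise statements below hold almost surely.

### 2.2 Precision complexity and the main result

**Definition 1 (Precision complexity).** Let $\Pi_T$ be the class of policies just described, called causal, for a deterministic horizon $T$. Define

$$
\mathcal R_T(\pi)=\mathbb E_\pi x_T^2,\qquad
\mathcal B_T(\pi)=\mathbb E_\pi\sum_{t=1}^T\sum_{\ell\in\{g,m,v,x\}}b_t^\ell,
$$

$$
\mathcal C(\varepsilon,T)=\inf\{\mathcal B_T(\pi):\pi\in\Pi_T,\ \mathcal R_T(\pi)\le\varepsilon\}.
$$

Only the upper bound needs the step-size condition

$$
\frac\eta\sigma<\frac{2(1-\beta_1)}{1+\beta_1}.
\tag{3}
$$

**Theorem 1 (Anonymous, 2026, Theorem 1).** *Suppose that (3) holds. There are constants $c,C>0$ and thresholds $n_\varepsilon=\Theta(\log(1/\varepsilon))$ such that, for all sufficiently small $\varepsilon>0$ and all $T\ge n_\varepsilon$,*

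$$
c\left[T+\log^2\frac1\varepsilon\right]\le\mathcal C(\varepsilon,T)\le C\left[T+\log^2\frac1\varepsilon\right].
$$

*A deterministic policy achieves the upper bound. The lower bound remains true when (3) is dropped.*

## 3 A TERMINAL PRECISION RAMP

This section proves the upper bound. We measure the parameter and the corrected first moment in the norm

$$
N(x,\mu)=\sqrt{x^2+\beta_1(\mu-x)^2}.
$$

An update without errors contracts this norm as long as the effective step stays away from zero.

**Lemma 2 (Contraction).** *Assume (3), and let $0<\underline s\le\eta/\sigma$. There is $q\in(0,1)$ such that, for all $\theta\in[0,\beta_1]$, $s\in[\underline s,\eta/\sigma]$, and $x,\mu\in\mathbb R$,*

$$
N(x-sp,\,p)\le qN(x,\mu),\qquad\text{where }p=\theta\mu+(1-\theta)x.
$$

Appendix B contains the proof. We apply the lemma with

$$
R=N(x_0,0)>0,\qquad V=(R+r)^2+\frac r{\gamma_2},\qquad \underline s=\frac\eta{\sigma+\sqrt V}.
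$$

Set $\lambda=(1+q)/2$ and $n_\varepsilon=\lceil L/\log(1/\lambda)\rceil$. Since $1/2<\lambda<1$, we have $L\le n_\varepsilon=O(L)$.

**Proposition 3 (Upper bound).** *Assume (3). There is a constant integer $b_0\ge1$ such that, for all sufficiently small $\varepsilon$ and all $T\ge n_\varepsilon$, the schedule*

$$
b_t^v=1,\qquad b_t^g=b_t^m=b_t^x=b_0+j_t,\qquad j_t=[t-T+n_\varepsilon]_+,
$$

*gives $x_T^2\le\varepsilon$ almost surely at cost $O(T+L^2)$.*

*Proof.* Dividing the first-moment update by $1-\beta_1^t$ gives

$$
\widehat m_t=\theta_t\widehat m_{t-1}+(1-\theta_t)x_{t-1}+\omega_t,\qquad
\theta_t=\frac{\beta_1-\beta_1^t}{1-\beta_1^t}\in[0,\beta_1],\qquad
\omega_t=\frac{\gamma_1\xi_t^g+\xi_t^m}{1-\beta_1^t}.
$$

Thus $(x_t,\widehat m_t)$ is obtained from $(x_{t-1},\widehat m_{t-1})$ by applying the update in Lemma 2 with parameters $\theta_t,s_t$ and then adding $(\xi_t^x-s_t\omega_t,\omega_t)$. Since $s_t\le\eta/\sigma$ and $1-\beta_1^t\ge\gamma_1$, the added vector has norm at most $H2^{-b_0-j_t}$, for a constant $H$ independent of $b_0$. Choose $b_0$ so that $H2^{-b_0}\le(1-q/\lambda)R$.

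We prove by induction that

$$
N(x_t,\widehat m_t)\le R\lambda^{j_t},\qquad 0\le t\le T.
\tag{4}
$$

This holds at $t=0$ because $j_0=0$. Suppose it holds at all times before $t$. For $1\le i\le t$ we then have $|g_i|\le R+r$, and so $v_i\le\beta_2v_{i-1}+\gamma_2V$. Hence $\widehat v_t\le V$ and $s_t\ge\underline s$. Lemma 2, together with $j_{t-1}\ge j_t-1$ and $\lambda>1/2$, gives

$$
N(x_t,\widehat m_t)\le qR\lambda^{j_t-1}+(1-q/\lambda)R\lambda^{j_t}=R\lambda^{j_t}.
$$

This proves (4). At $t=T$ it yields $x_T^2\le R^2\lambda^{2n_\varepsilon}\le R^2\varepsilon^2$, which is at most $\varepsilon$ when $\varepsilon\le R^{-2}$. The cost is $(3b_0+1)T+\frac32n_\varepsilon(n_\varepsilon+1)$. □

## 4 THE COST OF A SMALL TERMINAL ERROR

This section proves the lower bound, with no condition on the step size. An iteration with small widths spreads out the state, and each later iteration can undo only a constant factor of this spreading. A small terminal error, however, requires the state to lie in a set of small volume. The first lemma supplies that set.

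**Lemma 4 (Terminal box).** *There is a constant $M$ such that, for every horizon $T$ and every causal policy,*

$$
|x_T|\le1\quad\Longrightarrow\quad |m_T|\le M\ \text{ and }\ 0\le v_T\le M.
$$

Appendix A.1 contains the proof.

For a random vector $Z\in\mathbb R^3$ and an event $E$, the *density of $Z$ on $E$* is the Lebesgue density of the measure $B\mapsto P(E\cap\{Z\in B\})$. Let $\kappa(Z;E)$ be its $L^2$ norm, with value $\infty$ if there is no density. The Cauchy–Schwarz inequality gives

$$
P(E\cap\{Z\in B\})\le\kappa(Z;E)\sqrt{\operatorname{vol}(B)}.
\tag{5}
$$

If a homeomorphism $\Psi$ of $\mathbb R^3$ multiplies all volumes by a constant $J$, then

$$
\kappa(\Psi(Z);E)=J^{-1/2}\kappa(Z;E).
\tag{6}
$$

**Lemma 5 (One adaptive write).** *Let $\xi=\xi_t^\ell$ be a write error, and let $Z$ and $E$ be $\mathcal F_{t,\ell}$-measurable. For any fixed vectors $e,e'\in\mathbb R^3$,*

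$$
\kappa\big(Z+\xi e+\xi^2e';\ E\cap\{\xi>0\}\big)\le16\,\kappa(Z;E).
$$

Appendix A.2 contains the proof.

**Proposition 6 (Lower bound).** *There is a constant $C_*\ge1$ with the following property. For all $1\le t\le T$ and $\pi\in\Pi_T$, writing $S_t=\mathbb E_\pi(b_t^m+b_t^v+b_t^x)$,*

$$
\mathcal R_T(\pi)\ge2^{-C_*(S_t+T-t)}.
\tag{7}
$$

*Consequently, if $\mathcal R_T(\pi)\le\varepsilon$ and $L\ge12C_*$, then*

$$
\mathcal B_T(\pi)\ge4T+\frac{L\min\{T,L\}}{8C_*^2}.
\tag{8}
$$

*Proof.* To prove (7), fix $t$ and assume $S_t<\infty$, since otherwise there is nothing to show. Put $K=4S_t$ and $n=S_t+T-t\ge3$. Define

$$
E_t=\{\xi_t^v>0,\ b_t^m+b_t^v+b_t^x\le K\},\qquad
E_j=E_{j-1}\cap\{\xi_j^g,\xi_j^m,\xi_j^v,\xi_j^x>0\}\quad(t<j\le T).
$$

Markov's inequality gives $P(E_t)\ge\frac12-\frac14$. By (2),

$$
P(E_T)=16^{-(T-t)}P(E_t)\ge2^{-4n}.
\tag{9}
$$

On $E_j$, the positive part in the formula for $v_j$ has no effect.

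*Step 1: Iteration $t$ spreads the state.* When $b_t^\ell\le K$, the conditional density of $\xi_t^\ell$ is at most $2^K/r_\ell$. For a Borel set $B$, bound the indicator of $E_t$ by the product of the indicators of $\xi_t^v>0$ and of $b_t^\ell\le K$ for $\ell=m,v,x$. Conditioning successively on $\mathcal F_{t,x}$, $\mathcal F_{t,v}$, and $\mathcal F_{t,m}$ integrates out $x_t$, $v_t$, and $m_t$, and gives

$$
P(E_t\cap\{Z_t\in B\})\le\frac{8^K}{r_xr_vr_m}\operatorname{vol}(B).
$$

The density of $Z_t$ on $E_t$ has mass at most one, so $\kappa(Z_t;E_t)^2\le8^K/(r_xr_vr_m)$.

*Step 2: Each later iteration costs a constant factor.* Let $t<j\le T$ and $\alpha=2\gamma_2/\gamma_1$. Starting from $Z_{j-1}$, perform the following operations, where $(x,m,v)$ denotes the current vector.

1. Map it to $(x,\ \beta_1m,\ \beta_2v-\alpha\beta_1xm)$.
2. Add $(0,\ \gamma_1\xi_j^g,\ \gamma_2(\xi_j^g)^2)$.
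3. Map it to $(x,\ m+\gamma_1x,\ v+\alpha xm+\gamma_2x^2)$.
4. Add $(0,\xi_j^m,0)$, and then add $(0,0,\xi_j^v)$.
5. Subtract $\eta m\big/\big[(1-\beta_1^j)\big(\sigma+\sqrt{|v|/(1-\beta_2^j)}\big)\big]$ from $x$.
6. Add $(\xi_j^x,0,0)$.

The first three operations produce $(x_{j-1},\ \beta_1m_{j-1}+\gamma_1g_j,\ \beta_2v_{j-1}+\gamma_2g_j^2)$. On $E_j$, the final result is therefore $Z_j$. Operation 1 multiplies volumes by $\beta_1\beta_2$. Operations 3 and 5 are shears and preserve volume. Each of the four additions has the form in Lemma 5. Applying that lemma four times, along with (6), gives

$$
\kappa(Z_j;E_j)\le\frac{16^4}{\sqrt{\beta_1\beta_2}}\,\kappa(Z_{j-1};E_{j-1}).
$$

Together with Step 1, this shows that $\kappa(Z_T;E_T)\le2^{C_1n}$ for a constant $C_1$.

*Step 3: The terminal error.* Let $0<\rho\le1$. By Lemma 4, $|x_T|\le\rho$ places $Z_T$ in the box $[-\rho,\rho]\times[-M,M]\times[0,M]$. Hence (5) gives

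$$
P(E_T\cap\{|x_T|\le\rho\})\le2M\sqrt\rho\;2^{C_1n}.
$$

Take $\rho=2^{-C_2n}$, with the constant $C_2>0$ so large that the right side is at most $2^{-4n-1}$ for every $n\ge3$. By (9), $P(|x_T|>\rho)\ge2^{-4n-1}$. Thus $\mathcal R_T(\pi)\ge\rho^22^{-4n-1}$, which proves (7) with $C_*=2C_2+5$.

*Step 4: Summation.* Suppose that $\mathcal R_T(\pi)\le\varepsilon$ and $L\ge12C_*$. For each $t$ with $T-t<L/(2C_*)$, inequality (7) gives

$$
S_t-3\ge\frac L{2C_*}-3\ge\frac L{4C_*}.
$$

There are at least $\min\{T,L\}/(2C_*)$ such indices $t$. All widths are at least one, so $\mathcal B_T(\pi)\ge4T+\sum_t(S_t-3)$ and every summand is nonnegative. This proves (8). □

*Proof of Theorem 1.* If (3) holds, take $n_\varepsilon$ from Section 3, and Proposition 3 gives the upper bound. Otherwise take $n_\varepsilon=\lceil L\rceil$. In both cases $T\ge n_\varepsilon$ implies $T\ge L$, so (8) gives $\mathcal C(\varepsilon,T)\ge4T+L^2/(8C_*^2)$ for all sufficiently small $\varepsilon$. □

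## 5 CONCLUSION

The precision complexity of dithered Adam follows from three elementary estimates: a contraction, a uniform bound on the steps, and an $L^2$ bound for one adaptive write. Inequality (7) depends on time only through the number $T-t$ of remaining iterations. This removes the $\log(1+T)$ loss in Proposition 8 of Anonymous (2026), and shows that the cost above the minimum $4T$ remains $\Omega(\log^2(1/\varepsilon))$ for arbitrarily long runs. We have not revisited that paper's corollaries or its extensions to other objectives.

## AI USE STATEMENT

An AI model produced the proofs and the text of this paper. The proofs have not been checked with a proof assistant.

## REPRODUCIBILITY STATEMENT

Sections 3–4 and Appendices A–B contain the entire proof of Theorem 1. No step depends on a numerical computation or on a result from the references.

## REFERENCES

Anonymous. The precision complexity of dithered Adam. Under double-blind review for ICLR 2027, 2026.

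J. Barrionuevo. Estimates for some Kakeya-type maximal operators. *Transactions of the American Mathematical Society*, 335(2), 1993.

S. Dereich, R. Graeber, A. Jentzen, and A. Riekert. Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods. arXiv:2509.10476, 2025.

T. Dettmers, M. Lewis, S. Shleifer, and L. Zettlemoyer. 8-bit optimizers via block-wise quantization. In *ICLR*, 2022.

J. Duoandikoetxea and J. L. Rubio de Francia. Maximal and singular integral operators via Fourier transform estimates. *Inventiones Mathematicae*, 84:541–561, 1986.

O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512, 2013.

G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica*, 54:81–116, 1930.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

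B. Li, J. Chen, and J. Zhu. Memory efficient optimizers with 4-bit states. In *NeurIPS*, 2023.

A. Nagel, N. Rivière, and S. Wainger. A maximal function associated to the curve $(t,t^2)$. *Proceedings of the National Academy of Sciences*, 73(5):1416–1417, 1976.

A. Nagel, E. M. Stein, and S. Wainger. Hilbert transforms and maximal functions related to variable curves. In *Proceedings of Symposia in Pure Mathematics*, volume 35, part 1, 1979.

L. B. Pierce and P.-L. Yung. A polynomial Carleson operator along the paraboloid. arXiv:1505.03882, 2015.

Z. Wang and M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

## A ESTIMATES FOR THE LOWER BOUND

This appendix proves the two lemmas of Section 4.

### A.1 Proof of Lemma 4

*Proof.* Since $|[a+\xi]_+-a|\le|\xi|$ for $a\ge0$, unrolling (1) gives

$$
\Big|m_t-\gamma_1\sum_{j=0}^{t-1}\beta_1^jg_{t-j}\Big|\le\frac r{\gamma_1},\qquad
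\Big|v_t-\gamma_2\sum_{j=0}^{t-1}\beta_2^jg_{t-j}^2\Big|\le\frac r{\gamma_2}.
\tag{10}
$$

Set $g_{T+1}=x_T$ and $D=\max_{1\le t\le T}|g_{t+1}-g_t|$, which is finite on each path. We show that $D$ is bounded by a constant.

Fix an integer $k\ge0$, and let $0\le j<t\le T$. If $j\le k$, the second estimate in (10) gives $|g_{t-j}|\le A_k(\sigma+\sqrt{v_t})$, where $A_k$ depends only on $k$ and the fixed data. If $j>k$, then $|g_{t-j}|\le|g_{t-k}|+(j-k)D$. In either case,

$$
|g_{t-j}|\le A_k(\sigma+\sqrt{v_t})+[j-k]_+D.
$$

Because $\gamma_1\sum_{j\ge0}\beta_1^j[j-k]_+=\beta_1^{k+1}/\gamma_1$, the first estimate in (10) yields

$$
|m_t|\le A_k(\sigma+\sqrt{v_t})+\frac{r+\beta_1^{k+1}D}{\gamma_1}.
$$

Using (1), $|\widehat m_t|\le|m_t|/\gamma_1$, and $\widehat v_t\ge v_t$, we obtain

$$
|g_{t+1}-g_t|\le3r+\frac{\eta|m_t|}{\gamma_1(\sigma+\sqrt{v_t})}
\le\Big(3r+\frac{\eta A_k}{\gamma_1}+\frac{\eta r}{\sigma\gamma_1^2}\Big)+\frac{\eta\beta_1^{k+1}}{\sigma\gamma_1^2}\,D.
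$$

Choose the constant $k$ so that the coefficient of $D$ is at most $1/2$. Taking the maximum over $t$ shows that $D$ is at most twice the expression in parentheses.

If $|x_T|\le1$, then $|g_{T-j}|\le1+(j+1)D$ for $0\le j<T$. At $t=T$, both sums in (10) are therefore dominated by fixed convergent series. This bounds $|m_T|$ and $v_T$ by a constant. □

### A.2 Proof of Lemma 5

*Proof.* Norms and inner products are those of $L^2(\mathbb R^3)$. Assume $\kappa(Z;E)<\infty$. Let $h$ be the density of $Z$ on $E$, and let $h_b$ be its density on $E\cap\{b_t^\ell=b\}$. These functions are nonnegative and $\sum_bh_b=h$, so $\sum_b\|h_b\|^2\le\|h\|^2$.

Put $\delta_b=r_\ell2^{-b}$ and

$$
\Gamma_0(u)=0,\qquad\Gamma_1(u)=ue,\qquad\Gamma_2(u)=ue+u^2e'.
$$

For $i=0,1,2$, define

$$
h_{b,i}(z)=\frac1{\delta_b}\int_0^{\delta_b}h_b(z-\Gamma_i(u))\,du,\qquad F_i=\sum_bh_{b,i}.
$$

Then $F_0=h$. Conditioning on $\mathcal F_{t,\ell}$ and using (2) shows that the density of $Z+\Gamma_2(\xi)$ on $E\cap\{\xi>0\}$ is $F_2/2$. It suffices to prove

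$$
\|F_i\|\le3\|h\|+4\|F_{i-1}\|,\qquad i=1,2,
\tag{11}
$$

since then $\|F_1\|\le7\|h\|$ and $\|F_2\|\le31\|h\|$. By monotone convergence, we may assume that only finitely many $h_b$ are nonzero. All norms are then finite, because $\|h_{b,i}\|\le\|h_b\|$.

*Step 1: One pair of widths.* Fix $i\in\{1,2\}$ and widths $a\le b$. Let $\Phi(y)=\int h_a(z)h_b(z+y)\,dz$, so that $0\le\Phi\le\|h_a\|\|h_b\|$. For $k\in\{i-1,i\}$, Tonelli's theorem gives

$$
\langle h_{a,i},h_{b,k}\rangle=\frac1{\delta_a\delta_b}\int_0^{\delta_a}\!\!\int_0^{\delta_b}\Phi\big(\Gamma_i(u)-\Gamma_k(w)\big)\,dw\,du.
\tag{12}
$$

Take $k=i$. The region $u\le2\delta_b$ contributes at most $2^{1+a-b}\|h_a\|\|h_b\|$. On the rest of the rectangle we have $u>2w$, and we substitute

$$
(\tilde u,\tilde w)=
\begin{cases}
(u-w,\ w), & i=1,\\[2pt]
\big(\sqrt{u^2-w^2},\ \sqrt{u^2-w^2}-u+w\big), & i=2.
\end{cases}
$$

In both cases,

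$$
\Gamma_i(u)-\Gamma_i(w)=\Gamma_i(\tilde u)-\Gamma_{i-1}(\tilde w),\qquad u-w\le\tilde u\le u,\qquad0\le\tilde w\le w.
$$

In particular, the image stays inside $[0,\delta_a]\times[0,\delta_b]$. For $i=1$, the substitution is injective with Jacobian one. For $i=2$, it is injective because $u-w=\tilde u-\tilde w$ and $u+w=\tilde u^2/(u-w)$. Its Jacobian is

$$
\det\begin{pmatrix}u/\tilde u&-w/\tilde u\\ u/\tilde u-1&1-w/\tilde u\end{pmatrix}=\frac{u-w}{\tilde u}\ge\frac{u-w}u\ge\frac12.
$$

Since $\Phi\ge0$, the region $u>2\delta_b$ contributes at most twice the value of (12) with $k=i-1$. Therefore

$$
\langle h_{a,i},h_{b,i}\rangle\le2^{1+a-b}\|h_a\|\|h_b\|+2\langle h_{a,i},h_{b,i-1}\rangle.
\tag{13}
$$

*Step 2: Summing over pairs.* For each $d\ge0$, the Cauchy–Schwarz inequality gives $\sum_a\|h_a\|\|h_{a+d}\|\le\|h\|^2$. The first terms on the right of (13) thus sum to at most $4\|h\|^2$ over $a\le b$. By nonnegativity, the second terms sum to at most $2\langle F_i,F_{i-1}\rangle$. Hence

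$$
\|F_i\|^2\le2\sum_{a\le b}\langle h_{a,i},h_{b,i}\rangle\le8\|h\|^2+4\|F_i\|\|F_{i-1}\|.
$$

If $\|F_i\|\le3\|h\|$, then (11) is immediate. Otherwise, dividing by $\|F_i\|$ gives (11). □

## B CONTRACTION FOR THE SCHEDULE

*Proof of Lemma 2.* Write $\beta=\beta_1$ and $y=p-x=\theta(\mu-x)$. Since $0\le\theta\le\beta$,

$$
Q:=x^2+\frac{y^2}\beta\le N(x,\mu)^2.
$$

We have $N(x-sp,p)^2=(x-sp)^2+\beta(y+sp)^2$. Substituting $x=p-y$ and completing the square in $y$ gives

$$
\begin{aligned}
Q-N(x-sp,p)^2
&=\big(2s-(1+\beta)s^2\big)p^2-2(1+\beta)spy+\frac{1-\beta^2}\beta y^2\\
&=s\Big(2-\frac{1+\beta}{1-\beta}s\Big)p^2+\frac{1-\beta^2}\beta\Big(y-\frac{\beta s}{1-\beta}p\Big)^2.
\end{aligned}
$$

Both coefficients in the last line are positive, the first by (3). The expression therefore vanishes only when $x=y=0$, and it has a positive minimum on the compact set of $(x,y,s)$ with $Q=1$ and $\underline s\le s\le\eta/\sigma$. By homogeneity it is at least $(1-q^2)Q$ for some $q\in(0,1)$. Hence $N(x-sp,p)^2\le q^2Q\le q^2N(x,\mu)^2$. □
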